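# The Optimal Convergence Rate of Multi-step Inertial Gradient Methods with Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much multi-step inertia can accelerate a first-order method that is not allowed to increase the objective. We consider methods with bounded stepsizes whose inertial term combines the last $m$ displacements with adaptive geometric weights of total size at most one. For smooth and composite convex problems, the best worst-case error of such a method after $N$ iterations is $\Theta\big(N^{-3/2}\min\{m,N\}^{-1/2}\big)$. Thus one-step inertia cannot improve on $N^{-3/2}$, memory $m\le N$ gains a factor $\sqrt m$, and Nesterov's rate requires memory proportional to $N$. The lower bound holds for every line search and every rule for choosing the parameters. It also covers arbitrary nonnegative weights with sum at most one. The upper bound is attained by methods that defer the part of the inertial term rejected by the line search. These methods retain the $O(\epsilon^{-2})$ iteration bound on nonconvex problems.

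**Keywords:** Multi-step inertial method, Gradient method, Line search, Complexity analysis, Lower bound

## 1 Introduction

Many models in statistics, imaging and machine learning have the form

$$\min_{x\in\mathbb R^n} F(x):=f(x)+h(x),\tag{1}$$

where $f$ has an $L$-Lipschitz gradient and $h$ is convex with an inexpensive proximal operator. The problem is called smooth if $h=0$ and composite otherwise. Gradient methods for (1) are commonly equipped with a line search, which ensures descent, and with inertia, which reuses earlier displacements $d_k=x_k-x_{k-1}$.

The methods of Polyak [15] and Nesterov [10] reuse one displacement. Multi-step inertial methods [8, 16] reuse several:

$$x_{k+1}=\operatorname{prox}_{\gamma_kh}\big(x_k+\xi_k-\gamma_k\nabla f(z_k)\big),\qquad \xi_k=\sum_{j=1}^m\beta_{k,j}\,d_{k+1-j}.\tag{2}$$

Here $z_k=x_k$ in the heavy-ball form and $z_k=x_k+\xi_k$ in Nesterov's form.

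Wang and Shao [18] recently combined geometric weights $\beta_{k,j}=\omega_kq^{j-1}$ with a sufficient descent line search. They ask how inertia can be made strong enough to accelerate while remaining under control, and they suggest that several displacements accelerate more than one. Their analysis clips $\xi_k$ to a fraction of the gradient step and gives an $O(\epsilon^{-2})$ bound that does not depend on $m$. With bounded stepsizes, this clipping excludes acceleration (Remark 5.1).

Existing theory does not say what $m$ is worth. If the objective may increase, then $m=1$ already gives the optimal convex rate $N^{-2}$ [2, 10]. For stationary iterations on quadratics, further memory gives no improvement [17]. Stationary momentum methods on general strongly convex functions are studied in [4, 14], prescribed stepsize schedules in [9], and exact subspace searches in [6]. For momentum safeguarded by an Armijo search, [7] proves an $O(\epsilon^{-2})$ bound. None of these results covers all adaptive choices of the weights under a descent requirement.

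We show that under this requirement the memory length determines the rate. Allow the ratio $q$ to vary with $k$, and impose $\omega_k+q_k\le1$. For constant parameters with $q<1$, this is the usual condition $\sum_{j\ge1}\omega q^{j-1}\le1$. For $m=1$, it allows every momentum coefficient in $[0,1]$. Among descent methods of this form with stepsizes $O(1/L)$, the optimal worst-case value of $F(x_N)-F_{\inf}$ on convex problems has order

$$\mathcal R(N,m):=\frac{LR^2}{N^{3/2}\min\{m,N\}^{1/2}},\tag{3}$$

where $R$ bounds the distance from the points of the initial sublevel set to the solution set. The upper bounds are Theorems 3.1 and 4.1, and the lower bound is Theorem 5.1. Under quadratic growth with condition number $\kappa$, the number of iterations needed to divide the error by five is $\Theta(\sqrt\kappa+\kappa^{2/3}m^{-1/3})$. To our knowledge, these are the first matching bounds in which the rate of an inertial descent method improves polynomially with its memory.

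The lower bound uses one function for all parameter choices, so it applies even to rules that know $f$ completely. The restrictions on the method do matter. Monotone FISTA [3] remembers rejected trial points, and the method of [12] maintains a separate estimate sequence. Both attain $N^{-2}$ and lie outside our class. We make no claim about rules with total inertia above one or with unbounded stepsizes.

Our algorithms use several known ideas. The damping is of Nesterov's type, and restarting after a failed descent test is due to O'Donoghue and Candès [13]. The fact that a blocked line search supplies a useful gradient underlies [12] and Wolfe's method [19]. The hard instances are smoothed maxima of affine functions, as in [5]. The additional ingredients are the deferral of unused inertia, an energy based on the Moreau envelope that limits how often the search can be blocked, and instances that repeatedly erase the memory.

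Section 2 defines the class of methods. Sections 3 and 4 present the deferred multi-step inertial gradient method with line search (DMIGls) and its proximal version (DMIPGMls). Section 5 constructs the worst-case instances, and Section 6 concludes.

## 2 Notations and Preliminaries

We put $d_k=0$ for $k\le0$ and take $\operatorname{prox}_{0h}$ to be the identity. For $\gamma>0$, let

$$G_\gamma(y)=\gamma^{-1}\big(y-\operatorname{prox}_{\gamma h}(y-\gamma\nabla f(y))\big).$$

**Assumption 2.1** *The gradient of $f:\mathbb R^n\to\mathbb R$ is $L$-Lipschitz, $h$ is proper, closed and convex, $F_{\inf}:=\inf F>-\infty$, and $x_0\in\operatorname{dom}h$.*

**Assumption 2.2** *In addition to Assumption 2.1, $f$ is convex, the solution set $X^*$ is nonempty, and $\operatorname{dist}(x,X^*)\le R$ whenever $F(x)\le F(x_0)$.*

**Definition 2.1** Fix $\Gamma\ge1$. An *inertial descent sequence with memory $m$* is a sequence satisfying (2) with

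$$0\le\gamma_k\le\Gamma/L,\qquad z_k\in[x_k,x_k+\xi_k],\qquad F(x_{k+1})\le F(x_k).$$

It has *type I* if

$$\beta_{k,j}=\omega_k\,q_{k-1}q_{k-2}\cdots q_{k-j+1},\qquad \omega_k,q_k\ge0,\qquad\omega_k+q_k\le1,$$

where the product is $1$ for $j=1$. It has *type II* if $\beta_{k,j}\ge0$ and $\sum_j\beta_{k,j}\le1$.

Under Assumption 2.2 we use the Moreau envelope

$$F_\lambda(x)=\min_z\Big\{F(z)+\frac{\|z-x\|^2}{2\lambda}\Big\}.$$

It is convex and differentiable, and the minimum is attained at $x-\lambda r$, where $r=\nabla F_\lambda(x)$. Moreover [1],

$$r\in\partial F(x-\lambda r),\qquad \langle\nabla F_\lambda(x)-\nabla F_\lambda(x'),x-x'\rangle\ge\lambda\|\nabla F_\lambda(x)-\nabla F_\lambda(x')\|^2.\tag{4}$$

For $x\in\operatorname{dom}h$, define

$$B_\lambda(x)=F(x)-F(x-\lambda r)-\lambda\|r\|^2\ge0,$$

$$\psi_\lambda(x)=\frac{F(x)-F_\lambda(x)}\lambda=\frac{B_\lambda(x)}\lambda+\frac{\|r\|^2}2.$$

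We have $\psi_\lambda(x)=\max_w\{(F(x)-F(x-\lambda w))/\lambda-\|w\|^2/2\}$, so convexity shows that $\psi_\lambda(x)$ is nonincreasing in $\lambda$. Taking the nearest solution for $z$ in the definition of $F_\lambda$ gives

$$F(x)-F_{\inf}\le\lambda\psi_\lambda(x)+\frac{R^2}{2\lambda}\qquad\text{if }F(x)\le F(x_0).\tag{5}$$

**Lemma 2.1** *Let $G=G_\gamma(y)$, $x^+=y-\gamma G$ and $D=f(x^+)-f(y)-\langle\nabla f(y),x^+-y\rangle$. Under Assumption 2.1, $D\le L\gamma^2\|G\|^2/2$, and*

$$F(x^+)\le F(y)-\tfrac\gamma2\|G\|^2\qquad\text{if }\gamma\le1/L.\tag{6}$$

*Under Assumption 2.2, put $r=\nabla F_\lambda(x^+)$ and $g=G-r$. Then*

$$F(x^+)\le F(z)+\langle G,x^+-z\rangle+D\qquad\text{for all }z,\tag{7}$$

$$D\le\gamma\langle g,r\rangle+\tfrac{L\gamma^2}2\|g\|^2,\tag{8}$$

$$B_\lambda(x^+)\le(\lambda+\gamma)\langle g,r\rangle+\tfrac{L\gamma^2}2\|g\|^2.\tag{9}$$

*Proof* The first bound on $D$ is the descent lemma. Add the subgradient inequality for $G-\nabla f(y)\in\partial h(x^+)$ to $f(z)\ge f(y)+\langle\nabla f(y),z-y\rangle$. This gives (7). For $z=y$ the argument does not use convexity of $f$, and it yields (6).

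Let $w=\nabla f(y)-\nabla f(x^+)$. The inequality

$$f(y)\ge f(x^+)+\langle\nabla f(x^+),y-x^+\rangle+\frac{\|w\|^2}{2L}$$

from [11, Theorem 2.1.5] gives

$$D\le\gamma\langle w,r\rangle+\gamma\langle w,g\rangle-\frac{\|w\|^2}{2L}\le\gamma\langle w,r\rangle+\frac{L\gamma^2}2\|g\|^2.$$

Since $G-w\in\partial F(x^+)$ and $r\in\partial F(x^+-\lambda r)$, monotonicity gives $\langle w,r\rangle\le\langle g,r\rangle$. This proves (8). Finally, (7) with $z=x^+-\lambda r$ reads $B_\lambda(x^+)\le\lambda\langle g,r\rangle+D$, and (9) follows. □

## 3 DMIGls and Convergence Analysis

We first describe the method for $h=0$. It maintains an inertial vector $v_k$, which is a combination of earlier negative gradients with total weight $a_k$. The line search spends a fraction $t_k$ of this vector. The remaining fraction is carried forward together with the new displacement.

We call iteration $k$ *blocked* if $t_k<1$. After $m$ consecutive blocked iterations, the inertial vector would involve a displacement outside the memory, so it is discarded. The iterations are grouped into stages, and a cap on $a_k$ doubles from one stage to the next.

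---

**Algorithm 1** DMIGls

Choose $x_0$ and $m\ge1$. Set $\bar\gamma=1/(5L)$, $a_0=0$ and $v_0=0$. Stage $i\ge0$ has cap $T_i=2^i$ and consists of $S_i$ iterations, where $S_0=1$ and $S_i=2^{26}T_i\lceil T_i/m\rceil$ for $i\ge1$.

For $k=0,1,2,\ldots$, with $i$ the current stage:

1. If $f(x_k+v_k)\le f(x_k)$, set $(t_k,\gamma_k)=(1,\bar\gamma)$. Otherwise bisect $[t_-,t_+]=[0,1]$, maintaining
$$f(x_k+t_-v_k)\le f(x_k)<f(x_k+t_+v_k),$$
until $t_+-t_-\le\bar\gamma/(16a_k)$. Then set $(t_k,\gamma_k)=(t_-,\tfrac54\bar\gamma)$.
2. Set $y_k=x_k+t_kv_k$, $G_k=G_{\gamma_k}(y_k)$ and $x_{k+1}=y_k-\gamma_kG_k$.
3. Set $u_{k+1}=d_{k+1}+(1-t_k)v_k$ and $b_{k+1}=a_k+\gamma_k$.
4. If the stage ends or the last $m$ iterations were all blocked, set $a_{k+1}=0$. Otherwise set $a_{k+1}=\min\{a_k+\bar\gamma/8,\ T_i\bar\gamma\}$.
5. Set $v_{k+1}=(a_{k+1}/b_{k+1})u_{k+1}$.

---

For $h=0$ we have $G_k=\nabla f(y_k)$. The general notation lets us reuse Steps 2–5 and their analysis in Section 4. That analysis needs only the following properties of Step 1.

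**Definition 3.1** A pair $(t_k,\gamma_k)\in[0,1]\times[\bar\gamma,\frac54\bar\gamma]$ is *admissible* if

$$F(x_{k+1})\le F(x_k)-\tfrac{\gamma_k}2\|G_k\|^2,\tag{10}$$

if $t_k<1$ implies $\gamma_k=\frac54\bar\gamma$, and if $(t_k,\gamma_k)\ne(1,\bar\gamma)$ implies

$$a_k>0\quad\text{and}\quad\langle G_k,v_k\rangle\ge-\frac{\|v_k\|^2}{8a_k}.\tag{11}$$

**Lemma 3.1** *Let Assumption 2.1 hold with $h=0$. Step 1 of Algorithm 1 returns an admissible pair after $O(\log(k+2))$ function evaluations.*

*Proof* We have $f(y_k)\le f(x_k)$, so (6) gives (10). If $a_k=0$, then $v_k=0$ and no bisection takes place. The bound $a_k\le k\bar\gamma/8$ gives the number of evaluations. At the end of a bisection, the descent lemma yields

$$0<\frac{f(x_k+t_+v_k)-f(y_k)}{t_+-t_-}\le\langle G_k,v_k\rangle+\frac{L\bar\gamma}{32a_k}\|v_k\|^2,$$

which implies (11). □

The next three lemmas concern Steps 2–5 with any admissible pairs and with general $h$. A *run* is a maximal block of consecutive iterations that starts with $a_k=0$ and has $a_k>0$ afterwards. The first iteration of a run is never blocked.

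**Lemma 3.2** *The iterates form an inertial descent sequence of type I with memory $m$.*

*Proof* If $a_k>0$, put $\omega_k=t_ka_k/b_k$ and $q_k=(1-t_k)a_k/b_k$. Otherwise put $\omega_k=q_k=0$. Since $a_k\le b_k$, we have $\omega_k+q_k\le1$. With $u_0=0$,

$$\xi_k=t_kv_k=\omega_ku_k,\qquad u_{k+1}=d_{k+1}+q_ku_k.$$

If $a_k>0$, Step 4 shows that one of the preceding $m$ iterations was not blocked, and $q_j=0$ at that iteration. Unrolling the recursion therefore gives the weights of Definition 2.1, with at most $m$ nonzero terms. Descent follows from (10). □

For the rest of the convex analysis, we multiply $F$ by $\bar\gamma$. Thus

$$\bar\gamma=1,\qquad L=\tfrac15,\qquad1\le\gamma_k\le\tfrac54.$$

Fix a stage with cap $T\ge2$ and number its iterations from zero. Put $\lambda=64T^2$ and $r_k=\nabla F_\lambda(x_k)$. With $u_0=0$ and $b_0=0$, define

$$E_k=F(x_k)-F_\lambda(x_k)+\frac\lambda{32}\|r_k\|^2+\frac12\|u_k+b_kr_k\|^2.$$

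The quantity $E_k/\lambda$ measures the squared slope of $F$ at scale $\lambda$, together with the misalignment of the inertial vector. We show that it never increases and that every blocked iteration reduces it.

**Lemma 3.3** *Under Assumption 2.2, $E_{k+1}\le E_k$ and*

$$\frac{a_k}\lambda E_{k+1}\le2\big(F_\lambda(x_k)-F_\lambda(x_{k+1})\big)+66(E_k-E_{k+1}).\tag{12}$$

*If iteration $k$ is blocked, then also*

$$\frac{a_k}\lambda E_{k+1}\le32(E_k-E_{k+1}).\tag{13}$$

*Proof* Drop the index $k$ from $a,b,t,\gamma,v,G$. Write

$$r=r_{k+1},\quad\delta=r_{k+1}-r_k,\quad d=d_{k+1},\quad g=G-r,\quad B=B_\lambda(x_{k+1}).$$

Define $e$ by $v=-a(r+e)$, with $e=0$ if $a=0$. Put $W=ta+\gamma\le2T$. By Step 2 and (4),

$$d=-Wr-(tae+\gamma g),\qquad\langle\delta,d\rangle\ge\lambda\|\delta\|^2.\tag{14}$$

We estimate the three parts of $E_{k+1}-E_k$ separately.

*First part.* Use (7) with $z=x_k$, the inequality $F_\lambda(x_{k+1})\ge F_\lambda(x_k)+\langle r_k,d\rangle$, and then (8). The increase of $F-F_\lambda$ is at most

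$$\langle g,d\rangle+D+\langle\delta,d\rangle\le-ta\langle g,r+e\rangle-\Big(\gamma-\frac{\gamma^2}{10}\Big)\|g\|^2+\langle\delta,d\rangle.\tag{15}$$

*Second part.* Let $\zeta=tae+\gamma g$. Convexity of the squared norm gives $\|\zeta\|^2\le W(ta\|e\|^2+\gamma\|g\|^2)$. By (14),

$$-\lambda\langle\zeta,\delta\rangle\le\tfrac12\|\zeta\|^2+\tfrac\lambda2\langle\delta,d\rangle.$$

The increase of $\frac\lambda{32}\|r_k\|^2$ is therefore at most

$$\frac\lambda{16}\langle r,\delta\rangle=-\frac\lambda{16W}\langle d+\zeta,\delta\rangle\le\frac{a\|e\|^2+\gamma\|g\|^2}{32}-T\langle\delta,d\rangle,\tag{16}$$

where we used $\lambda/(32W)\ge T$.

*Third part.* Since $u_{k+1}=v-\gamma G$, we have $u_{k+1}+b_{k+1}r=-(ae+\gamma g)$. Put $w=u_k+br_k$. If $a>0$, then $-be=w+b\delta$, $b-a\ge\frac78$ and $b\le2T$. Young's inequality gives

$$ab\|e\|^2\le\|w\|^2+\frac{ab^2}{b-a}\|\delta\|^2\le\|w\|^2+T\langle\delta,d\rangle.$$

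Hence the increase of the last term of $E_k$ is at most

$$\gamma a\langle g,e\rangle+\frac{\gamma^2}2\|g\|^2-\frac7{16}a\|e\|^2+\frac T2\langle\delta,d\rangle.\tag{17}$$

For $a=0$ this bound is immediate.

Add (15)–(17). The coefficient of $\langle\delta,d\rangle$ is $1-T/2\le0$, and $\frac{31}{32}\gamma-\frac35\gamma^2\ge\frac{35}{128}$ on $[1,\frac54]$. Thus

$$E_{k+1}-E_k\le-ta\langle g,r\rangle+(\gamma-t)a\langle g,e\rangle-\frac{13}{32}a\|e\|^2-\frac{35}{128}\|g\|^2.\tag{18}$$

If $\gamma>t$, then (11) holds and reads $\langle r+g,r+e\rangle\le\frac18\|r+e\|^2$. Expanding it gives

$$\begin{aligned}\langle g,e\rangle&\le-\langle g,r\rangle-\frac78\|r\|^2-\frac34\langle r,e\rangle+\frac18\|e\|^2\\&\le-\langle g,r\rangle-\frac18\|r\|^2+\frac5{16}\|e\|^2.\end{aligned}$$

If $\gamma=t$, the term containing $\langle g,e\rangle$ in (18) vanishes. Since $\gamma-t\le\frac54$, in both cases

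$$E_{k+1}-E_k\le-\gamma a\langle g,r\rangle-\frac{(\gamma-t)a}8\|r\|^2-\frac a{64}\|e\|^2-\frac{35}{128}\|g\|^2.$$

By (9) and $a/\lambda\le1/128$, we have $-\gamma a\langle g,r\rangle\le-\frac a{2\lambda}B+\frac1{128}\|g\|^2$. We conclude that

$$E_k-E_{k+1}\ge Q+\frac{(\gamma-t)a}8\|r\|^2,\qquad Q:=\frac a{2\lambda}B+\frac a{64}\|e\|^2+\frac14\|g\|^2.\tag{19}$$

In particular, $E_{k+1}\le E_k$.

Next, $E_{k+1}=B+\frac{17}{32}\lambda\|r\|^2+\frac12\|ae+\gamma g\|^2$. Using $a^2/\lambda\le1/64$ and $a/\lambda\le1/128$, we obtain

$$\frac a\lambda E_{k+1}\le2Q+a\|r\|^2.\tag{20}$$

A blocked iteration has $\gamma-t\ge\frac14$, so (19) and (20) give (13).

Finally, convexity of $F_\lambda$ gives

$$F_\lambda(x_k)-F_\lambda(x_{k+1})\ge-\langle r,d\rangle=ta\langle r,r+e\rangle+\gamma\langle r,r+g\rangle\ge\frac{ta}2\|r\|^2-32Q.$$

Since $a\le ta+(\gamma-t)a$, the right side of (20) is at most

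$$2\big(F_\lambda(x_k)-F_\lambda(x_{k+1})\big)+66Q+(\gamma-t)a\|r\|^2.$$

Together with (19), this proves (12). □

The memory length enters in the next lemma, because ending a run early takes $m$ blocked iterations.

**Lemma 3.4** *Let Assumption 2.2 hold. If a stage with integer cap $T\ge2$ and length $S\ge32T$ leads from $x$ to $x'$, then*

$$\psi_\lambda(x')\le\frac{2^{18}T^2}{mS}\,\psi_\lambda(x)+\frac{2^9}{ST}\big(F(x)-F_{\inf}\big).$$

*Proof* Let $\Sigma$ be the sum of $a_k$ over the stage, and let $\Sigma_b$ be the sum over its blocked iterations. We have $E_0\le\frac{17}{16}\lambda\psi_\lambda(x)$ and $E_k\ge E_S\ge\lambda\psi_\lambda(x')$. Summing (13) over the blocked iterations and (12) over all iterations gives

$$\Sigma_b\,\psi_\lambda(x')\le34\lambda\psi_\lambda(x),\qquad\Sigma\,\psi_\lambda(x')\le71\big(F(x)-F_{\inf}\big).\tag{21}$$

In a run of length $K$, the successive values of $a_k$ are $\min\{j/8,T\}$ for $0\le j<K$. If $K\ge16T$, the run contributes at least $KT/2$ to $\Sigma$.

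If $K<16T$ and the run is not the last one of the stage, its last $m$ iterations are blocked and $K\ge m+1$. It then contributes at least

$$\sum_{j=K-m}^{K-1}\frac j{16}\ge\frac{mK}{32}$$

to $\Sigma_b$. Adding the lengths of all runs, we find

$$\frac S2\le S-16T\le\frac{32}m\Sigma_b+\frac2T\Sigma.$$

Multiply by $2\psi_\lambda(x')/S$ and use (21) with $\lambda=64T^2$. □

**Theorem 3.1** *Let $h=0$ and let $\{x_k\}$ be generated by Algorithm 1. Under Assumption 2.1,*

$$\min_{0\le k<N}\|G_k\|^2\le\frac{10L\,(F(x_0)-F_{\inf})}N.\tag{22}$$

*Under Assumption 2.2, there is an absolute constant $C$ such that*

$$F(x_N)-F_{\inf}\le C\,\mathcal R(N,m)\qquad\text{for all }N,m\ge1.\tag{23}$$

*Proof* Summing (10) gives (22). For (23) we use the normalization $\bar\gamma=1$. Let $\hat x_i$ be the point at the end of stage $i$, and put

$$\lambda_i=64T_i^2,\qquad\hat\psi_i=\psi_{\lambda_i}(\hat x_i),\qquad\tau_i=2^{26}T_i^2\lceil T_i/m\rceil.$$

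For $i\ge1$ we have $\tau_i=S_iT_i$ and $\tau_i\le8\tau_{i-1}$. Apply (5) with the parameter $2^{-17}\tau_i\ge\lambda_{i-1}$. Since $\psi_\lambda$ is nonincreasing in $\lambda$,

$$F(\hat x_{i-1})-F_{\inf}\le2^{-17}\tau_i\hat\psi_{i-1}+2^{16}R^2/\tau_i.$$

The first coefficient in Lemma 3.4 is at most $2^{-8}$. The lemma therefore gives $\hat\psi_i\le2^{-7}\hat\psi_{i-1}+2^{25}R^2/\tau_i^2$, and hence

$$\tau_i^2\hat\psi_i\le\tfrac12\tau_{i-1}^2\hat\psi_{i-1}+2^{25}R^2.$$

Stage $0$ is a single step without inertia. By (7),

$$F(\hat x_0)-F_{\inf}\le R\|G_0\|-\tfrac12\|G_0\|^2\le\tfrac12R^2.$$

Thus $\hat\psi_0\le R^2/128$ and $\tau_0^2\hat\psi_0\le2^{45}R^2$. By induction, $\tau_i^2\hat\psi_i\le2^{45}R^2$ for all $i$. Using (5) with the parameter $\tau_i\ge\lambda_i$, we get

$$F(\hat x_i)-F_{\inf}\le2^{46}R^2/\tau_i.$$

Let $i$ be the last stage completed within $N$ iterations. The stage lengths at least double, so

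$$N\le2S_{i+1}\le8\tau_i/T_i\le2^{30}\max\{T_i,T_i^2/m\}.$$

It follows that $T_i\ge2^{-30}\min\{N,\sqrt{mN}\}$ and $\tau_i\ge NT_i/8$. Since $F(x_N)\le F(\hat x_i)$, undoing the normalization proves (23). □

The same rate is available in the heavy-ball form and under the descent test used in [18].

**Corollary 3.1** *Let Assumption 2.2 hold with $h=0$, and let $m\ge2$. The bound (23) is attained for all $N\ge2$, with another absolute constant, by a method of type I with memory $m$ that satisfies $z_k=x_k$ and*

$$f(x_{k+1})\le f(x_k)-\tfrac{\gamma_k}2\|\nabla f(x_k)\|^2.$$

*Proof* Run Algorithm 1 with memory $\lfloor m/2\rfloor$, and regard $x_0,y_0,x_1,y_1,\ldots$ as the iterates. The step from $x_k$ to $y_k$ has stepsize zero and the parameters $(\omega_k,q_k)$ of Lemma 3.2. The step from $y_k$ to $x_{k+1}$ has stepsize $\gamma_k$ and $(\omega,q)=(0,1)$. Together they reproduce the recursion for $u_k$, and each inertial term uses at most $2\lfloor m/2\rfloor$ displacements. The two steps pass the test by Step 1 and (6), respectively. □

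## 4 DMIPGMls and Convergence Analysis

For composite problems, $x_k+tv_k$ may leave $\operatorname{dom}h$, so we test descent after the proximal step. The search follows the path

$$t(\vartheta)=\min\{1,2-\vartheta\},\qquad\gamma(\vartheta)=\bar\gamma\big(1+\tfrac14\min\{\vartheta,1\}\big),\qquad0\le\vartheta\le2.$$

This path first increases the stepsize and then reduces the inertia. We say that $\vartheta$ *passes* if (10) holds for the pair $(t(\vartheta),\gamma(\vartheta))$, and that it *fails* otherwise. By (6), $\vartheta=2$ always passes, and so does $\vartheta=0$ when $v_k=0$.

---

**Algorithm 2** DMIPGMls

Use Algorithm 1 with Step 1 replaced by the following.

1. If $\vartheta=0$ passes, set $(t_k,\gamma_k)=(1,\bar\gamma)$. Otherwise bisect $[\vartheta_-,\vartheta_+]=[0,2]$, keeping a failing left endpoint and a passing right endpoint, until $\vartheta_+-\vartheta_-\le\bar\gamma/(16a_k)$. Then set $(t_k,\gamma_k)=(t(\vartheta_+),\gamma(\vartheta_+))$.

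---

**Lemma 4.1** *Under Assumption 2.1, this search uses $O(\log(k+2))$ trial steps and enforces (10). Under Assumption 2.2, it returns an admissible pair.*

*Proof* Only (11) requires an argument. Suppose that a bisection takes place, and put $\varepsilon=\bar\gamma/(16a_k)\le\frac12$. Let $t,\gamma,G$ correspond to the final failing endpoint, so that $t>0$. Failure of (10), combined with (7) at $z=x_k$, gives

$$t\langle G,v_k\rangle>\frac\gamma2(1-\gamma L)\|G\|^2\ge\frac38\gamma\|G\|^2.$$

Hence $\langle G,v_k\rangle>0$ and $\|G\|\le8\|v_k\|/(3\bar\gamma)$.

The final interval lies in $[1,2]$ or in $[0,1]$. In the first case, both endpoints have the same stepsize. The proximal gradient map is nonexpansive, so $G_\gamma$ is $(2/\gamma)$-Lipschitz and

$$\|G_k-G\|\le2\varepsilon\|v_k\|/\bar\gamma.\tag{24}$$

In the second case, both endpoints have the same extrapolated point. Monotonicity of $\partial h$ gives $\langle G_k-G,\gamma G-\gamma_kG_k\rangle\ge0$. Therefore

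$$\|G_k-G\|\le\frac{|\gamma-\gamma_k|}{\gamma_k}\|G\|\le\frac\varepsilon4\|G\|,$$

and (24) holds again. In both cases,

$$\langle G_k,v_k\rangle\ge-2\varepsilon\|v_k\|^2/\bar\gamma=-\|v_k\|^2/(8a_k).\qquad\square$$

**Theorem 4.1** *Algorithm 2 generates an inertial descent sequence of type I with memory $m$. It satisfies (22) under Assumption 2.1 and (23) under Assumption 2.2.*

*Proof* Lemma 3.2 and (22) use only (10) and the fact that $t_k=1$ when $a_k=0$. Lemmas 3.3 and 3.4 and the proof of (23) were given for general $h$ and arbitrary admissible pairs, so they apply by Lemma 4.1. □

## 5 Worst-case Instances

We now show that no choice of the parameters improves the order of (23).

**Theorem 5.1** *Let $N,m\ge1$, $\Gamma\ge1$ and $L,R>0$, and fix type I or type II. There are a function $f$ and a point $x_0$ satisfying Assumption 2.2 with $h=0$ such that every inertial descent sequence of that type with memory $m$ starting at $x_0$ satisfies*

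$$f(x_N)-\min f\ge\frac{10^{-5}}\Gamma\,\mathcal R(N,m).$$

The function is a smoothed maximum of affine pieces. A piece that has not yet been met increases along the negative gradients of all earlier pieces. A descent method must slow down when it meets such a piece, and we make this last long enough for the inertia to leave the memory.

### 5.1 Construction

Only $N$ displacements exist up to time $N$, so we may assume $m\le N$. By rescaling the variable and the function, it suffices to treat $L=1$ and one value of $R$. Put $P=1$ for type I and $P=m+2$ for type II. Define

$$J=\big\lceil9\sqrt{N/m}\big\rceil,\qquad n=JP+1,\qquad\Lambda=2n,$$

$$V=32\Gamma Jm,\qquad Z=512\Gamma Nm,\qquad M=JZ.$$

Since $9\le J\le10\sqrt{N/m}$, $P\le3m$ and $\Lambda\le8Jm$, we have

$$P\Lambda\le Z,\qquad3\Lambda\le V\le Z,\qquad M\le5120\,\Gamma N^{3/2}m^{1/2}.\tag{25}$$

For type I we also have $\Lambda\le4J$, and hence $8\Lambda m\Gamma\le V$.

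Choose a basis $g_1,\ldots,g_n$ of $\mathbb R^n$ with the positive definite Gram matrix $\Lambda I-\mathbf 1\mathbf 1^\top$. Set $c_0=c_1=M$ and, for $1\le i<n$,

$$c_i-c_{i+1}=\begin{cases}Z-(P-1)\Lambda,&\text{if }P\text{ divides }i,\\ \Lambda,&\text{otherwise.}\end{cases}$$

These gaps lie in $[\Lambda,Z]$, any $P$ consecutive gaps add up to $Z$, and $c_n=0$. Also $c_i\ge M-(i-1)Z/P$ for $i\ge1$, so the mean of $c_1,\ldots,c_n$ is at least $M/2$.

Let $x_0=0$ and $\ell_i(x)=\langle g_i,x\rangle+c_i$. Define

$$f(x)=\max\Big\{\sum_{i=1}^n\pi_i\ell_i(x)-\frac\Lambda2\|\pi\|^2:\ \pi\ge0,\ \sum_i\pi_i\le1\Big\}.$$

This function is convex, and $\nabla f(x)=\sum_i\pi_i(x)g_i$, where $\pi(x)$ is the unique maximizer. The gradient is $1$-Lipschitz because the Gram matrix has norm $\Lambda$. Moreover,

$$\max\{0,\max_i\ell_i(x)-\Lambda/2\}\le f(x)\le\max\{0,\max_i\ell_i(x)\}.\tag{26}$$

The optimality conditions give a multiplier $\nu\ge0$ with $\pi_i=(\ell_i-\nu)_+/\Lambda$ and $f=\nu+\frac\Lambda2\|\pi\|^2$. Consequently,

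$$\pi_i(x)>0\quad\Longrightarrow\quad f(x)\le\ell_i(x)+\Lambda/2\quad\text{and}\quad\ell_j(x)<\ell_i(x)+\Lambda\ \text{ for all }j.\tag{27}$$

The vector $\bar g=\frac1n\sum_ig_i$ satisfies $\|\bar g\|=1$ and $\langle g_i,\bar g\rangle=1$. If $f(x)\le f(0)\le M$, then $\rho:=\max\{0,\max_i\ell_i(x)\}\le2M$ and $f(x-\rho\bar g)=0$. Thus $\min f=0$, and Assumption 2.2 holds with $R=2M$.

Write each vector as $x=-\sum_iw_i(x)g_i$, and put $s(x)=\sum_iw_i(x)$. Then

$$\ell_i(x)=s(x)-\Lambda w_i(x)+c_i.\tag{28}$$

Averaging over $i$ and using (26), we obtain

$$f(x)\ge M/2-s(x)-\Lambda/2.\tag{29}$$

It remains to bound $s(x_N)$.

### 5.2 Analysis

Fix an inertial descent sequence of the chosen type. Let $\mathcal K=\{x:w_i(x)\ge0\text{ for all }i\}$. Every negative gradient lies in $\mathcal K$ and has $s\le1$. By induction, all $d_k$ and $\xi_k$ lie in $\mathcal K$.

Put $s_k=s(x_k)$. Let $p_k$ be the largest $i$ such that $\pi_i(z_j)>0$ for some $j<k$, with $p_k=0$ if there is none. Then $w_i(x_k)=w_i(z_k)=0$ for $i>p_k$.

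**Lemma 5.1** *We have $p_{k+1}\le p_k+1$ and*

$$f(x_k)\le s_k+c_{p_k}+\Lambda/2.\tag{30}$$

*If $k\le l$ and $p_l<n$, then*

$$s_l-s_k\le c_{p_k}-c_{p_l+1}+\Lambda.\tag{31}$$

*Proof* If $i\ge p_k+2$, then (28) gives $\ell_{p_k+1}(z_k)\ge\ell_i(z_k)+\Lambda$. Hence $\pi_i(z_k)=0$ by (27), which proves the first claim.

The function $f-s$ is nonincreasing along $\mathcal K$, because its derivative along $-g_i$ is $\sum_j\pi_j-\Lambda\pi_i-1\le0$. Inequality (30) holds for $k=0$, and it therefore persists when $p_{k+1}=p_k$. If $p_{k+1}=p_k+1=i$, then (27) and (28) give $f(z_k)-s(z_k)\le c_i+\Lambda/2$. Since $x_{k+1}-z_k\in\mathcal K$, (30) again holds at $k+1$.

Finally, (26), (28) and descent give $s_l+c_{p_l+1}-\Lambda/2\le f(x_l)\le f(x_k)$. Combining this with (30) proves (31). □

We measure the inertia in the memory by a number $A_k$. For type II, let $A_k=\max_{1\le j\le m}s(d_{k+1-j})$. For type I, let

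$$A_k=s(u_k),\qquad u_k=\sum_{j=1}^mq_{k-1}\cdots q_{k-j+1}\,d_{k+1-j}.$$

In the latter case, $\xi_k=\omega_ku_k$ and $d_{k+1}+q_ku_k-u_{k+1}\in\mathcal K$. Since $\omega_k+q_k\le1$, it follows that

$$u_k-\gamma_k\nabla f(z_k)-u_{k+1}\in\mathcal K.\tag{32}$$

For both types we therefore have

$$A_0=0,\qquad s(d_{k+1})\le A_k+\Gamma,\qquad A_{k+1}\le A_k+\Gamma.\tag{33}$$

The next lemma shows that the method cannot travel far without losing its inertia.

**Lemma 5.2** *Suppose that $k<l$, $p_l<n$, and $A_j>V$ for all $k<j<l$. Then $s_l-s_k\le3Z$.*

*Proof* *Type II.* Suppose that $p_l\ge p_k+2P$. Choose a multiple $i$ of $P$ with $p_k\le i<p_k+P$, and an index $j>k$ with $p_j=i+1$. By Lemma 5.1, $p_{j+m}\le i+P-1<p_l$, so $j+m<l$.

All gaps between $c_{i+1},\ldots,c_{i+P}$ equal $\Lambda$. Applying (31) to single steps gives $s(d_{j+1}),\ldots,s(d_{j+m})\le3\Lambda$. Thus $A_{j+m}\le V$, a contradiction. Hence $p_l+1\le p_k+2P$, and (31) gives $s_l-s_k\le2Z+\Lambda\le3Z$.

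*Type I.* If $p_l=p_k$, the claim follows from (31). Otherwise let $r\in(k,l]$ be the first index with $p_r=p_k+1=:i$. By (31), $s_r-s_k\le2Z+\Lambda$. Put $l'=\min\{l,r+m\}$ and $Y=s_{l'}-s_r$.

We have $w_i(u_{r-1})=0$ and $w_i(x_r)\le\Gamma$. For $r\le j<l'$, (32) gives $w_i(u_j)\le m\Gamma$, while $s(d_{j+1})\ge\omega_jA_j\ge\omega_jV$. Therefore

$$w_i(x_{l'})\le\Gamma+\sum_{j=r}^{l'-1}(\Gamma+\omega_jm\Gamma)\le(m+1)\Gamma+\frac{m\Gamma}VY.$$

On the other hand, (26), (28), descent and (30) give

$$s_{l'}-\Lambda w_i(x_{l'})+c_i-\Lambda/2\le f(x_{l'})\le f(x_r)\le s_r+c_i+\Lambda/2.$$

Using $8\Lambda m\Gamma\le V$, we obtain

$$Y\le\Lambda\big(w_i(x_{l'})+1\big)\le\tfrac38V+\tfrac18Y,$$

so $Y\le V/2$. If $r+m<l$, then $A_{r+m}\le Y\le V$, because every weight in $u_{r+m}$ is at most one. This contradicts the hypothesis. Hence $l'=l$, and $s_l-s_k\le2Z+\Lambda+V/2\le3Z$. □

*Proof of Theorem 5.1* Let $K\le N$ be the largest index with $p_K<n$. Cut $[0,K]$ at all indices $j$ with $A_j\le V$. On a resulting interval $[k,l]$ of length $\theta=l-k$, Lemma 5.2 and (33) give

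$$s_l-s_k\le\min\{3Z,\ \theta V+\Gamma\theta^2\}\le\theta\big(V+\sqrt{3\Gamma Z}\big).$$

We have $NV=M/16$ and $N\sqrt{3\Gamma Z}\le M/16$. Summing over the intervals yields $s_K\le M/8$.

If $K<N$, then $p_K=n-1$ and $c_{p_K}\le Z$. Inequalities (29) and (30) would give

$$M/2\le2s_K+Z+\Lambda\le M/4+2Z,$$

which contradicts $M\ge9Z$. Thus $K=N$, and (29) gives

$$f(x_N)\ge\frac M2-\frac M8-\frac\Lambda2\ge\frac M4=\frac{R^2}{16M}.\tag{34}$$

The bound on $M$ in (25) completes the proof. □

**Corollary 5.1** *Fix $\Gamma\ge1$. Consider the convex problems (1) that satisfy*

$$F(x)-F_{\inf}\ge\tfrac\mu2\operatorname{dist}(x,X^*)^2\qquad\text{whenever }F(x)\le F(x_0),$$

*and put $\kappa=L/\mu\ge1$. Among methods of type I with memory $m$, the optimal worst-case number of iterations needed to divide $F-F_{\inf}$ by five is*

$$\Theta\big(\sqrt\kappa+\kappa^{2/3}m^{-1/3}\big).$$

*The lower bound also holds for type II.*

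*Proof* Assumption 2.2 holds with $R^2=2(F(x_0)-F_{\inf})/\mu$, so Theorem 4.1 gives the upper bound.

For the lower bound, take the function of Section 5.1 and a point $x$ of its initial sublevel set. We saw that $\operatorname{dist}(x,X^*)\le\rho\le2M$. Putting the weight $\rho/(2M)$ on a largest $\ell_i(x)$ in the definition of $f$ gives $f(x)\ge\rho^2/(4M)$. The growth condition therefore holds whenever $\kappa\ge2M$. By (25), this is the case if

$$10240\,\Gamma\min\{N^2,N^{3/2}m^{1/2}\}\le\kappa.$$

For every such $N$, (34) gives $f(x_N)\ge f(x_0)/4$. □

**Remark 5.1** The methods of [18] permit $\omega_k+q>1$, but in the smooth case they impose $\|\xi_k\|\le\gamma_k\|\nabla f(x_k)\|$. With $\gamma_k\le\Gamma/L$, this limits their rate to $1/N$ for every $m$. Indeed, take the one-dimensional Huber function with curvature $L$ and maximal slope $\sigma=LR/(4\Gamma N)$, and start at $x_0=R$. Each step has length at most $2\Gamma\sigma/L$. Hence $x_N\ge R/2$ and $f(x_N)\ge LR^2/(16\Gamma N)$.

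## 6 Conclusion

We determined the optimal convergence rate of inertial descent methods with adaptive geometric weights, up to constant factors, for every memory length and every horizon. One-step inertia with coefficients in $[0,1]$ is limited to $N^{-3/2}$. Deferring the rejected inertia over $m$ steps gains a factor $\sqrt m$ until Nesterov's rate is reached, and no rule in the class gains more.

The constants in the upper bound and in the stage lengths are large and have not been optimized, so we make no claim about practical performance. Two questions remain open. For type II with growing $m$, we proved the lower bound but no matching upper bound. For composite problems, our optimal method evaluates the gradient at the extrapolated point, and we do not know whether the heavy-ball form attains the same rate.
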